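# What Depth Is Worth to a Quadrotor with Limited Field of View: A Hovering Condition and a Sharp Slowdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers that keep visual features in the field of view usually need distances, or bounds on them. We ask what is lost without either. We consider a quadrotor with bounded thrust, known attitude and a body-fixed camera, observing two or more features that translate together with unknown acceleration of norm at most $W$. Suppose that, on a compact set of views, the vehicle can on average cancel gravity and this acceleration, with a margin, while keeping the features in sight. We prove that, for every task stated in terms of those views, one bearing-only controller succeeds from every initial state from which a full-state controller can, whatever the size of the scene. It needs an arbitrarily small tolerance on the view and the aperture, sufficiently small bearing noise, and torques that scale with the inverse size and the squared initial spin. The task is slowed by a factor that can be kept arbitrarily close to $\sqrt{(A+W)/(A-W)}$ or below it, where $A$ is the largest acceleration available at the initial view. If the features can accelerate and fit strictly in the field of view, this factor is optimal. If in addition the vehicle is more agile than the features but hovering strictly fails, some task is lost at every slowdown.

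## I. Introduction

A quadrotor must tilt to accelerate, and its camera tilts with it. Keeping features in view therefore restricts the accelerations it can use. Whether those accelerations suffice depends on the distance to the features, which a monocular camera does not measure.

Given metric information, visibility can be enforced by replanning [2], by path parameterization [3], or by Control Barrier Functions (CBFs) [4], [5]. Trimarchi, Schiano and Tron [1] split the CBF constraint so that a distance estimate with bounded relative error suffices. Their analysis concerns static features and fully actuated bodies without input bounds, and it assumes that a quadratic program stays feasible. Their quadrotor simulation nevertheless succeeds with no distance estimate. They suggest that the bounds are conservative, and leave moving features and trajectory tracking open.

One could try to estimate the distances first. In a static scene, known accelerations reveal the scale [6], [7]. For moving targets, estimators rely on a model of the target's motion [8], [9]. If only a bound on its acceleration is known, two scenes of different sizes can produce identical measurements whatever the vehicle does (Section III-C). Laws that avoid distances have been designed for particular tasks, such as braking [10], flying through moving gates [11] and landing [12]. We know of no result that compares monocular and full-state control over all tasks and all initial states.

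This paper makes that comparison for $N\ge2$ features in common translation.

1. For a fully actuated body with bounded inputs and exact scale-free measurements, one control law is safe on the entire full-information safe set, at every scale (Theorem 1).
2. For a quadrotor with slightly noisy bearings and unknown feature layout, every task on a compact set of views with a positive hovering margin can be performed without depth from every feasible state. The cost is a small tolerance, a bounded slowdown and a scale-dependent torque (Theorem 2).
3. Under nondegeneracy conditions, the slowdown is optimal and the hovering condition cannot be dropped (Theorem 3).

The controller does not try to find the true scale. It acts on the largest scene that explains the images *and in which the task can still be won*. The true scene is no larger, so the vehicle has at least as much authority over the image as the plan requires.

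Several ingredients are known. Control with a guide and extremal aiming are due to Krasovskii and Subbotin [13], and our tracking laws are sliding modes [14]. Time scaling of trajectories goes back to Hollerbach [15]. La Rocca, Saveriano and Del Prete [16] used it to show that a manipulator able to compensate gravity has a viability kernel that is star-shaped in velocity. Our hovering condition is the analogue of their assumption. Asking one strategy to win whenever any strategy can is a notion from reactive synthesis [17].

## II. Notation and Preliminaries

### A. Notation

We write $B_r$ for the closed ball of radius $r$ about the origin of $\mathbb R^3$, $\operatorname{co}$ for the convex hull, and $\angle$ for the angle between two vectors. For $x\in(\mathbb R^3)^N$ we put $\|x\|=\max_i|x_i|$. Adding a vector of $\mathbb R^3$ to $x$ means adding it to each component. The attitude is $R\in SO(3)$, the body angular velocity is $\omega$, and $\alpha=\dot\omega$. The optical axis is $Re_c$, for a fixed unit vector $e_c$. Relations involving second derivatives hold almost everywhere.

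### B. Preliminaries

For a curve $y$ with Lipschitz derivative and an interval $I=[t,t+r]$, Taylor's formula gives
$$\Delta_Iy:=y(t+r)-2y(t+r/2)+y(t)=\frac{r^2}{4}\langle\ddot y\rangle_I, \tag{1}$$
where $\langle\ddot y\rangle_I$ is an average of $\ddot y$ over $I$ with nonnegative weights.

**Lemma 1.** *Any two attitudes can be joined, from rest to rest, in any time $r>0$, with $|\alpha|\le16\pi/r^2$ and $|\omega|\le4\pi/r$. This can be done so that the optical axis stays in every spherical cap of radius less than $\pi/2$ containing its two end positions.*

*Proof.* Rotate about a fixed axis so that the optical axis follows a shortest arc, then rotate about the optical axis. Each angle is at most $\pi$. Use a bang-bang profile of duration $r/2$ for each. Caps of radius less than $\pi/2$ are geodesically convex. ∎

We call this maneuver a *slew*. The next lemma is a sampled sliding-mode estimate that leaves part of each step free for a slew. It is proved in the Appendix.

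**Lemma 2.** *Let $c,D>0$ and $0<\mu\le1$. Put*
$$E=D+c,\qquad \gamma=\min\Big\{1,\frac{c}{32D}\Big\},\qquad \varphi=\frac{\mu c}{4E},\qquad Z=4D\mu,$$
*and let $0<s\le\min\{Z/(8E),\,Z\mu c/(48E^2)\}$. Let $\eta$ be a curve in $\mathbb R^3$, on an interval starting at $\tau_0$, with $|\eta''|\le D$ and $|\eta(\tau_0)|,|\eta'(\tau_0)|\le D\mu$. Put $z=\eta'+\gamma\eta$ and $\tau_j=\tau_0+js$. Suppose that for each $j$ there is a vector $\hat z_j=-|\hat z_j|n_j$, with $|n_j|=1$, such that*
$$|\hat z_j-z(\tau_j)|\le Ds,\qquad n_j\cdot\eta''\ge\mu c\ \text{ on }[\tau_j+\varphi s,\tau_{j+1}]. \tag{2}$$
*Then $|\eta|\le Z/\gamma$ and $|\eta'|\le2Z$ on the whole interval.*

## III. Field of View Constraints Without Distance Measurements

*a) Agent dynamics.* The agent obeys
$$\dot p=v,\qquad \dot v=a:=Ru+g,\qquad \dot R=R[\omega]_\times,\qquad \dot\omega=\alpha.$$
Here $g$ is the gravity vector, and the inputs are $\alpha$ and $u\in U$, with $U\subset\mathbb R^3$ compact. A quadrotor has $U=[0,F]e_3$. Its torque $J\alpha+\omega\times J\omega$, with $J$ the inertia matrix, is at most a constant times $|\alpha|+|\omega|^2$.

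*b) Features and views.* The features $q_1,\dots,q_N$, with $N\ge2$, have constant differences $q_i-q_j$. Their common acceleration is an arbitrary measurable signal $w(t)\in B_W$. Static features are included, with $W=0$.

The *size* of the scene is $\lambda=\max_{i,j}|q_i-q_j|>0$. The *view* is $x=(x_i)$, where $x_i=(p-q_i)/\lambda$, and the bearings are $\beta_i=-x_i/|x_i|$. We work in
$$\mathcal X=\Big\{x:\ \max_{i,j}|x_i-x_j|=1,\ \text{the }x_i\text{ are nonzero and not all parallel}\Big\}.$$
All components of $x$ have the same velocity $\dot x\in\mathbb R^3$, and
$$\ddot x=(a-w)/\lambda. \tag{3}$$

Fix a half-aperture $\psi\in(0,\pi/2)$. The accelerations that keep the features in sight form the compact set
$$\mathcal A_\psi(x)=\{Ru+g:\ u\in U,\ \angle(\beta_i,Re_c)\le\psi\ \text{for all }i\},$$
which depends on $x$ only through the bearings. Where it is nonempty, define
$$m(x,n)=\max_{a\in\mathcal A_\psi(x)}n\cdot a-W,\qquad c(x)=\min_{|n|=1}m(x,n),\qquad A(x)=\max_{a\in\mathcal A_\psi(x)}|a|.$$
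Elsewhere put $c(x)=-\infty$.

We call $c(x)$ the *hovering margin*. It is positive exactly when $B_W$ lies in the interior of $\operatorname{co}\mathcal A_\psi(x)$. The agent can then hold the view, on average, against every $w$. When $A(x)>W$ we put
$$\rho(x)=\frac{A(x)+W}{A(x)-W}.$$

*c) Sensing model.* A *depth-free controller* knows $U,g,e_c,\psi,W$ and the task. It measures time, $R$, $\omega$, and right-continuous signals $\hat\beta_i$ with $\angle(\hat\beta_i,\beta_i)\le\zeta$. It is given no distance, linear velocity or bearing rate, no layout of the features, and no bound on $\lambda$. At each decision instant it fixes its input signals until the next one. These instants may be triggered by the measurements, and they do not accumulate.

*d) Control task.* In the normalized time $\tau=t/\sqrt\lambda$, equation (3) does not contain $\lambda$. Primes denote derivatives in normalized time.

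A *task* consists of a horizon $T\in(0,\infty]$, a compact set $Q\subset\mathcal X$, and an arbitrary set $\Phi$ of curves $\sigma:[0,T)\to Q$. Examples are staying in $Q$, tracking a reference view, and visiting given views in order by given normalized deadlines.

**Definition 1.** A pair $(\bar x,\bar v)$ is *winning* if there is a map assigning to each measurable $\bar w:[0,T)\to B_W$ a curve $\sigma\in\Phi$ with
$$\sigma(0)=\bar x,\qquad\sigma'(0)=\bar v,\qquad\sigma''+\bar w\in\operatorname{co}\mathcal A_\psi(\sigma),$$
such that $\sigma|_{[0,\tau]}$ depends only on $\bar w|_{[0,\tau]}$. An initial state is *feasible* if the features lie within $\psi$ of the optical axis and $(x(0),\sqrt\lambda\,\dot x(0))$ is winning.

Suppose that some causal controller, with full state information and unlimited torque, keeps the features within $\psi$ of the optical axis and ensures $x(\sqrt\lambda\,\cdot)\in\Phi$ for every $w$. Its closed loop is a map as in Definition 1, so its initial state is feasible.

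**Problem 1.** Given a task and $\varepsilon>0$, find one depth-free controller with the following property. For every $\lambda>0$, every feasible initial state, every $w$ and every measurement error, there are $\ell>0$ and $\sigma\in\Phi$ such that
$$\|x(t)-\sigma(t/\sqrt\ell)\|\le\varepsilon,\qquad \max_i\angle(\beta_i(t),R(t)e_c)\le\psi+\varepsilon,\qquad 0\le t<\sqrt\ell\,T. \tag{4}$$

We call $\sqrt{\ell/\lambda}$ the *slowdown*. For a camera of half-aperture $\psi_F$, one takes $\psi=\psi_F-\varepsilon$.

### A. Acceleration Control

We begin with the fully actuated body of [1], for which no tolerance is needed. Let $g=0$, $U=B_A$ with $A>W$, and $|\alpha|\le\alpha_M$. In this subsection only, the scale-free state $\xi=(x,\dot x,R,\omega)$ is measured exactly and feedback acts in continuous time.

Let $h_i=\beta_i\cdot Re_c-\cos\psi$ be the candidate CBFs of [1]. For a set $Q\subset\mathcal X$ that is closed in $(\mathbb R^3)^N$, put
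$$\mathcal C=\{(x,R):x\in Q,\ h_i\ge0\text{ for all }i\}.$$
Let $H(\xi)\in[0,\infty]$ be the infimum of the $b\ge0$ for which some motion from $\xi$, with $|\ddot x|\le b$ and $|\alpha|\le\alpha_M$, stays in $\mathcal C$ forever. By the Arzelà–Ascoli theorem, a finite infimum is attained and $H$ is lower semicontinuous. It does not depend on $\lambda$. For a wall approached from distance $d$, the corresponding quantity is the required deceleration $\dot d^2/(2d)$ that underlies Lee's braking rule [10].

**Theorem 1.** *If $\lambda H(\xi(0))>A-W$, then no causal controller, even one that knows $\lambda$, keeps $(x,R)\in\mathcal C$ for every $w$. Otherwise, let $(\bar x,\bar R,\bar\alpha)$ be a motion attaining $H(\xi(0))$. The law*
$$\alpha=\bar\alpha(t),\qquad a=-A\,e/|e|,\qquad e=\dot x-\dot{\bar x}(t), \tag{5}$$
*which does not involve $\lambda$, keeps all Filippov solutions in $\mathcal C$ for every $w$.*

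*Proof.* If $\lambda H(\xi(0))\le A-W$, then (3) and (5) give
$$\frac12\frac{d}{dt}|e|^2\le-\Big(\frac{A-W}{\lambda}-H(\xi(0))\Big)|e|\le0.$$
Since $e(0)=0$, we get $(x,R)=(\bar x,\bar R)$. This motion is a Filippov solution, because $w+\lambda\ddot{\bar x}\in B_A$.

Now suppose that some causal controller keeps $(x,R)\in\mathcal C$. For $r>0$, define $w=0$ on $[0,r]$ and, inductively, $w(t)=(W/A)\,a(t-r)$. Integrating (3) gives
$$\lambda|\dot x(t)-\dot x(t')|\le(A-W)|t-t'|+2Wr.$$
As $r\to0$, a subsequence of these motions converges locally uniformly to a motion in $\mathcal C$ with $|\ddot x|\le(A-W)/\lambda$ and $|\alpha|\le\alpha_M$. Hence $\lambda H(\xi(0))\le A-W$. ∎

**Remark 1.** The maximal safe set is thus $\{A-W-\lambda H\ge0\}$, and (5) is safe on it although the agent cannot evaluate this barrier. If a bound $\lambda_+\ge\lambda$ is known, a nominal input may run while $\xi$ is in the interior of the closed set $\{\lambda_+H\le A-W\}$, with (5) started at the first instant when it is not. A poor bound makes this filter intervene earlier, but loses no safe initial state.

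### B. Thrust and Torque Control

For a quadrotor the available accelerations depend on the view, form a nonconvex set, and take time to change. A fixed reference motion no longer suffices. We also return to the sensing model above, in which not even a suitable sampling period is known in advance.

**Theorem 2.** *Consider a task with $\inf_{x\in Q}c(x)>0$. For every $\varepsilon>0$ there are constants $\zeta,C>0$, independent of $\lambda$, and a depth-free controller that solves Problem 1 under bearing errors of size at most $\zeta$, with*
$$\lambda\le\ell\le(1+\varepsilon)\,\rho(x(0))\,\lambda,\qquad |\alpha|+|\omega|^2\le C\big(\lambda^{-1}+|\omega(0)|^2\big). \tag{6}$$

Taking $T=\infty$ and letting $\Phi$ consist of all curves in $Q$ gives the safety statement.

**Corollary 1.** *Let $Q\subset\mathcal X$ be compact with $\inf_Qc>0$, and let $\varepsilon>0$. For sufficiently small bearing noise, one depth-free controller keeps the features within $\psi+\varepsilon$ of the optical axis, and the view within $\varepsilon$ of $Q$, for all time. It does so at every size, with the torque bound in (6), from every state from which a full-state controller can guarantee the same with $\varepsilon=0$.*

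**Remark 2.** The proof uses a short initial maneuver to obtain a time unit, the view, and an upper bound on $\lambda$. The controller then selects a nearly largest size below this bound at which the task is winnable. It simulates a winning agent in a scene of that size and follows the simulated image.

We first need to know that bearings determine the view. Part (i) below is a standard bearing-rigidity argument [18].

**Lemma 3.** *For $x,\tilde x\in\mathcal X$, put $G_{ij}=(x_i-x_j)\times(\tilde x_i-\tilde x_j)$.*

*(i) If $x$ and $\tilde x$ have the same bearings and all $G_{ij}$ vanish, then $x=\tilde x$.*

*(ii) Let $K\subset\mathcal X$ be compact and $b,\nu>0$. For all sufficiently small $\zeta>0$, depending only on $K,b,\nu$, the following holds. Let $x,\tilde x:I\to K$ each have constant differences between components, and let their bearings agree within $2\zeta$. Suppose that, for every unit vector $n$, the oscillation of $n\cdot x_1$ on $I$ is at least $b$. Then $\|x-\tilde x\|\le\nu$ on $I$.*

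*Proof.* (i) Write $\tilde x_i=k_ix_i$ with $k_i>0$. Then $G_{ij}=(k_i-k_j)\,x_i\times x_j$, so $k_i=k_j$ whenever $x_i$ and $x_j$ are not parallel. Two parallel components are both nonparallel to some third one. Hence all $k_i$ are equal, and the normalization makes them $1$.

(ii) Let $d=\max_K\|x\|$. Each $\tilde x_i(t)$ lies within $2d\zeta$ of the line spanned by $x_i(t)$. Therefore
$$|G_{ij}\cdot x_i(t)|=\big|(\tilde x_i-\tilde x_j)\cdot(x_i(t)\times x_j(t))\big|\le4d^3\zeta.$$
The vector $G_{ij}$ is constant, and $G_{ij}\cdot x_i$ has oscillation at least $b|G_{ij}|$. Thus $|G_{ij}|\le8d^3\zeta/b$.

By (i), the continuous function $\max_i\angle(x_i,\tilde x_i)+\max_{i,j}|G_{ij}|$ has a positive lower bound on the compact set $\{(x,\tilde x)\in K^2:\|x-\tilde x\|\ge\nu\}$. It suffices to make $2\zeta+8d^3\zeta/b$ smaller than this bound. ∎

*Proof of Theorem 2.* Write $c=\inf_Qc(x)$ and $M=\max_U|u|+|g|+W$. Decrease $\varepsilon$ so that $\psi+\varepsilon<\pi/2$ and so that the configurations of unit size within $\varepsilon$ of $Q$ form a compact set $K\subset\mathcal X$. Bearings are Lipschitz on $K$. On $Q$ we have $A(x)\ge W+c$, so $\rho$ is bounded there.

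The curves of Definition 1 stay in $Q$ and satisfy $|\sigma''|\le M$. Taylor's formula on an interval of length $\min\{1,T/3\}$ therefore bounds their speed by a constant $V$. In particular $\sqrt\lambda\,|\dot x(0)|\le V$.

We choose small parameters in the order $\mu,s,\nu,\zeta$, each at most $\mu$ and none depending on $\lambda$. Constants in $O(\cdot)$ are independent of these parameters, of $\lambda$, and of the run. Where $u$ is not specified, it is any element of $U$.

**Step 1: a time unit.** Let $u_0\in U$ have maximal norm. Applying $m(x,n)\ge c$ with $n\cdot g=-|g|$ gives $|u_0|\ge|g|+W+c$. Hence $R(0)u_0+g$ has norm at least $W+c$. Let $n_*$ be its direction.

Apply $u_0$. Meanwhile, brake the rotation about its own axis with deceleration $|\omega(0)|^2/(2\mu)$, holding the attitude once it stops. The attitude turns by at most $\mu$, so $n_*\cdot\ddot x\ge c/(2\lambda)$ for small $\mu$.

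By Lemma 3(i) and compactness,
$$2\delta:=\min_{x\in Q,\ |y|=\mu^2}\ \max_i\angle\big(\beta_i(x+y),\beta_i(x)\big)>0.$$
Take $\zeta\le\delta/4$. Let $t_1$ be the first time at which some measured bearing differs from its measured initial value by at least $\delta$.

Up to $t_1$ the displacement of $x$ is at most $\mu^2$, since a displacement of $\mu^2$ triggers the test. By (1), $ct^2/(8\lambda)\le3\mu^2$ for all $t\le t_1$. Conversely, at $t_1$ some true bearing has moved by at least $\delta/2$, while $|\dot x|=O(\lambda^{-1/2})$. Thus, for some $\theta=\theta(\mu)>0$,
$$\theta\sqrt\lambda\le t_1\le\mu\sqrt{24\lambda/c}. \tag{7}$$
Since $|\omega|$ has not increased, $|\omega(t_1)|\,t_1\le\mu$. Stop any remaining rotation uniformly during $[t_1,2t_1]$. This turns the attitude by at most $\mu/2$, with $|\alpha|\le\mu/t_1^2$.

**Step 2: the view.** Let $\hat{\mathcal A}$ be the set $\mathcal A_{\psi+\zeta}$ computed from the measured initial bearings. It contains $\mathcal A_\psi(x(0))$. Fix a finite $c/(2M)$-net of the unit sphere. For each vector of the net, choose an element of $\hat{\mathcal A}$ maximizing the scalar product with it. Add to this list an element $a_*\in\hat{\mathcal A}$ of maximal norm.

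For each listed acceleration, slew in time $t_1$ to an attitude that realizes it in the definition of $\hat{\mathcal A}$, and then hold the acceleration for time $t_1$. This ends at a time $t_*=O(\mu\sqrt\lambda)$. On $[0,t_*]$,
$$\|x(t)-x(0)\|+\sqrt\lambda\,|\dot x(t)-\dot x(0)|=O(\mu). \tag{8}$$
For every unit vector $n$, one of the holds has $n\cdot\ddot x\ge c/(2\lambda)$. By (1) and (7), the oscillation of $n\cdot x_1$ on $[0,t_*]$ is at least $c\theta^2/16$.

At each decision instant $t\ge t_*$, the controller selects any $\hat x:[0,t]\to K$ with constant differences whose bearings are within $\zeta$ of the measurements. If $x$ has stayed in $K$, the true history is such a function, and Lemma 3(ii) gives, for small $\zeta$,
$$\|\hat x-x\|\le\nu\quad\text{on }[0,t]. \tag{9}$$
By (8), this applies at $t=t_*$.

**Step 3: the largest winnable size.** Let $I$ be the interval on which $a_*$ was held. By (1),
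$$\frac{t_1^2}{4\lambda}(|a_*|-W)\le|\Delta_Ix_1|\le\frac{t_1^2}{4\lambda}(|a_*|+W).$$
Define
$$\lambda_+=\frac{t_1^2\,(|a_*|+W)}{4\,(|\Delta_I\hat x_1|-4\nu)},\qquad \hat v=\frac{\hat x_1(t_1)-\hat x_1(0)}{t_1}.$$
We have $|\Delta_I\hat x_1-\Delta_Ix_1|\le4\nu$, $|\Delta_Ix_1|\ge c\theta^2/4$ and $|a_*|\ge A(x(0))$. For small $\nu$ it follows that
$$\lambda\le\lambda_+\le(1+\mu)\,\rho(x(0))\,\lambda.$$
Also, for small $\nu$ and a known constant $C_0$,
$$\sqrt\lambda\,|\hat v-\dot x(0)|\le\frac{Mt_1}{2\sqrt\lambda}+\frac{2\nu}{\theta}\le C_0\mu.$$

Call $\tilde\lambda\in(0,\lambda_+]$ *winnable* if some winning pair $(\bar x,\bar v)$ satisfies
$$\|\bar x-\hat x(0)\|\le\mu,\qquad\big|\bar v-\tilde\lambda^{1/2}\hat v\big|\le C_0\mu.$$
This test uses only the measurements and the task. The true size passes it, because the initial state is feasible.

Select a winnable $\tilde\lambda$ within a factor $1+\mu$ of the supremum of the winnable sizes, together with its pair $(\bar x,\bar v)$. Put $\ell=(1+\mu)^2\tilde\lambda$ and $\kappa=\ell/\lambda$. Then
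$$1+\mu\le\kappa\le(1+\mu)^3\rho(x(0))=O(1), \tag{10}$$
which gives the first part of (6) for small $\mu$. Moreover,
$$|\sqrt\ell\,\dot x(0)-\bar v|\le\sqrt\ell\,|\dot x(0)-\hat v|+(1+\mu)\big|\tilde\lambda^{1/2}\hat v-\bar v\big|+\mu V=O(\mu). \tag{11}$$

**Step 4: following a guide.** From now on let $\tau=t/\sqrt\ell$, $\tau_0=t_*/\sqrt\ell$ and $\tau_j=\tau_0+js$. By (7) and (10), we may assume $s\le\tau_0<T$.

The controller runs the winning map of $(\bar x,\bar v)$ on a fictitious disturbance $\bar w$, which is zero before $\tau_0$ and is then chosen step by step. The output up to $\tau_j$ depends only on the values already chosen. Its successive pieces therefore belong to the single curve $\sigma\in\Phi$ assigned to the complete signal $\bar w$.

Put $\eta(\tau)=x_1(\sqrt\ell\,\tau)-\sigma_1(\tau)$ and $\bar a=\sigma''+\bar w$. Both $x$ and $\sigma$ move by translation, so
$$\|x(\sqrt\ell\,\tau)-\sigma(\tau)\|\le|\eta(\tau)|+O(\mu),\qquad \eta''=\kappa(a-w)-(\bar a-\bar w)=O(1). \tag{12}$$
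By (8), (11) and $\tau_0=O(\mu)$, both $\eta(\tau_0)$ and $\eta'(\tau_0)$ are $O(\mu)$.

Take $\nu\le s^2$. For any $\gamma\in(0,1]$, (9) and a backward difference over $[\tau_j-s,\tau_j]$ give an estimate $\hat z_j$ of $\eta'(\tau_j)+\gamma\eta(\tau_j)$ with error $O(s)$. Let $D$ bound all these implied constants. Take $\gamma$ and $\varphi$ from Lemma 2, and take $s$ as small as that lemma requires. Since $|\sigma'|\le V$, we may also assume that
$$\mathcal A_\psi(\sigma(\tau))\subset\mathcal A_{\psi+\mu}(\sigma(\tau_j))\qquad\text{for }\tau\in[\tau_j,\tau_{j+1}]. \tag{13}$$

At $\tau_j$, choose a unit vector $n_j$ with $\hat z_j=-|\hat z_j|n_j$. During the step:

- feed the guide with $\bar w=Wn_j$;
- choose $a_j$ maximizing $n_j\cdot a$ over $\mathcal A_{\psi+\mu}(\sigma(\tau_j))$;
- slew to a corresponding attitude during the first fraction $\varphi$ of the step, then hold $a=a_j$.

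Let $m_j=n_j\cdot a_j-W$. Since $\sigma(\tau_j)\in Q$, we have $m_j\ge c$. During the hold, $n_j\cdot(a-w)\ge m_j$. By (13), $n_j\cdot(\bar a-\bar w)\le m_j$. Hence
$$n_j\cdot\eta''\ge(\kappa-1)\,m_j\ge\mu c. \tag{14}$$

We now argue by induction on $j$. If $x$ has stayed in $K$ up to $\tau_j$, then (9) is valid, so (2) holds up to $\tau_{j+1}$. Lemma 2 and (12) give $\|x-\sigma\|=O(\mu)$ there, with a constant independent of $j$. For small $\mu$ this is at most $\varepsilon$, so $x$ stays in $K$ up to $\tau_{j+1}$. This proves the first inequality in (4).

**Step 5: visibility and torque.** On $[0,2t_1]$ the optical axis is within $\psi+O(\mu)$ of every bearing. Consider any later instant, in a slew or in the hold that follows it. Each end attitude of that slew has its optical axis within $\psi+O(\mu)$ of the bearings of a view at distance $O(\mu)$ from the current one. That view is $x(0)$, $\sigma(\tau_{j-1})$ or $\sigma(\tau_j)$.

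Both end axes therefore lie in the cap of radius $\psi+\varepsilon$ about each current bearing, for small $\mu$. By Lemma 1, so does the current axis. This proves the second inequality in (4).

Finally, every slew lasts at least $\min\{\theta,\varphi s\}\sqrt\lambda$. Lemma 1 and the bounds of Step 1 give the second part of (6). ∎

**Remark 3.** For $W=0$ we have $\rho=1$, so the slowdown can be made arbitrarily close to one. A fixed torque limit is respected for all sufficiently large scenes and small initial spins. The order $1/\lambda$ is needed even with full information whenever the task forces a fixed rotation, from rest, within a fixed normalized time.

### C. Limits of Depth-Free Control

Inequality (14) uses the hovering margin to turn a smaller scene into an advantage. We now show that neither this condition nor the factor $\rho$ is an artifact of the construction.

**Theorem 3.** *Let $W>0$, and let $x_0\in\mathcal X$ be a view whose bearings fit in a cone of half-aperture less than $\psi$.*

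*(a) Suppose that $c(x_0)>0$ and $1\le\kappa_0<\rho(x_0)$. There are a task with $\inf_Qc>0$ and an $\varepsilon>0$ for which no depth-free controller guarantees (4), with $\ell\le\kappa_0\lambda$, from all feasible states with view $x_0$.*

*(b) Suppose that $c(x_0)<0$, and that the agent is more agile than the features, in the sense that $\operatorname{co}\mathcal A_\psi(x_0)$ contains some ball of radius greater than $W$. There are a task and an $\varepsilon>0$ for which no depth-free controller guarantees (4), with any $\ell>0$, from all feasible states with view $x_0$.*

*Both statements hold with exact bearings, unlimited torque and known feature layout, even if the agent measures its own position and velocity.*

*Proof.* **The task.** The set $\mathcal A_{\tilde\psi}(x)$ is continuous at $(x,\tilde\psi)=(x_0,\psi)$ in the Hausdorff metric. Upper semicontinuity follows from compactness. For lower semicontinuity, any admissible optical axis becomes strictly admissible after an arbitrarily small rotation toward a strictly admissible one.

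Consider the compact convex set
$$\mathcal B=\{b:\ b+B_W\subset\operatorname{co}\mathcal A_\psi(x_0)\}=\{b:\ n\cdot b\le m(x_0,n)\text{ for all }|n|=1\}.$$
In both cases it has nonempty interior, and $A(x_0)>W$. The origin is interior to $\mathcal B$ in case (a), and outside $\mathcal B$ in case (b).

Fix $\kappa\in(1,\rho(x_0))$, with $\kappa>\kappa_0$ in case (a). Put $\gamma=(\kappa-1)/(\kappa+1)$, so that $\gamma A(x_0)<W$. Choose $b_1\in\operatorname{int}\mathcal B$ of nearly maximal norm, so that $\kappa b_1\notin\mathcal B$. In case (a) put $b_2=0$. In case (b) choose $b_2\in\operatorname{int}\mathcal B$ of nearly minimal norm, so that $b_2/\kappa\notin\mathcal B$.

Fix a unit vector $v_0$, put $\ell_1=1$ and $\ell_2=\kappa$, and define
$$\sigma_k(\tau)=x_0+\sqrt{\ell_k}\,v_0\tau+\tfrac12b_k\tau^2,\qquad k=1,2.$$
Let $\Phi=\{\sigma_1,\sigma_2\}$ and $Q=\sigma_1([0,T])\cup\sigma_2([0,T])$. By continuity and separation, for small $T,\delta>0$ the following hold.

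- For $x\in Q$ and $k=1,2$, we have $b_k+B_{W+\delta}\subset\operatorname{co}\mathcal A_\psi(x)$. In case (a) this gives $\inf_Qc>0$.
- There are unit vectors $n_1,n_2$ such that, for $x$ within $\delta$ of $Q$ and $a\in\mathcal A_{\psi+\delta}(x)$,
$$\gamma|a|\le W,\qquad n_1\cdot a-W\le\kappa\,n_1\cdot b_1-\delta, \tag{15}$$
and, in case (b),
$$n_2\cdot a-W\le n_2\cdot b_2/\kappa-\delta. \tag{16}$$

Consider a small scene, with $\lambda=1$, and a large one, with $\lambda=\kappa$. Give both the initial values $x(0)=x_0$ and $\dot x(0)=v_0$. Give the agent the same state in both, with the features in view and $\omega(0)=0$. Both initial states are feasible, through the constant maps $\bar w\mapsto\sigma_1$ and $\bar w\mapsto\sigma_2$ respectively.

**The initial velocity fixes $\ell$.** Suppose, for a contradiction, that controllers with the stated guarantee exist for a sequence $\varepsilon\to0$. With $M$ as in the proof of Theorem 2, every run in either scene satisfies
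$$\|x(t)-x_0-v_0t\|\le Mt^2/2. \tag{17}$$
Take a sequence of runs satisfying (4) with $\sigma=\sigma_k$. We claim that $\ell\to\ell_k$.

If $\ell\to0$ along a subsequence, then (4) and (17) make $\sigma_k$ constant, which is false. If $\ell\to\infty$, then $x(t)\to x_0$ for each fixed $t$, contradicting (17) for small $t>0$. If $\ell\to\ell_*\in(0,\infty)$, passing to the limit in (17) gives $\sigma_k'(0)=\sqrt{\ell_*}\,v_0$, so $\ell_*=\ell_k$.

Hence, for small $\varepsilon$, the guarantee (4) covers $[0,2T/3]$. On that interval $x$ is within $o(1)$ of one of the curves
$$y_k(t)=x_0+v_0t+\frac{b_k}{2\ell_k}t^2.$$
These differ at $t=T/3$, because $b_2\in\mathcal B$ and $\kappa b_1\notin\mathcal B$.

**The two scenes look the same.** On $[0,T/3]$ let $w=\gamma a$ in the small scene and $w=-\gamma a$ in the large one, with $w$ replaced by zero whenever $\gamma|a|>W$. These signals are well defined, because the controller fixes its inputs between decision instants. After $T/3$ let $w=Wn_2$ in the small scene and $w=Wn_1$ in the large one.

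By (4) and (15), the replacement never occurs for small $\varepsilon$. Since $(1+\gamma)/\kappa=1-\gamma$, both runs obey $\ddot x=(1-\gamma)a$ on $[0,T/3]$. By induction over the decision instants, they have the same inputs, measurements and views there. So both are close to the *same* curve $y_k$ on $[0,2T/3]$. Pass to a subsequence on which $k$ is constant.

If $k=1$, then in the large scene (15) gives $n_1\cdot(\ddot x-\ddot y_1)\le-\delta/\kappa$ on $[T/3,2T/3]$. By (1), this contradicts $x-y_1\to0$.

If $k=2$ in case (a), then the run in the small scene has $\ell/\lambda\to\kappa>\kappa_0$, contrary to the guarantee.

If $k=2$ in case (b), then in the small scene (16) gives $n_2\cdot(\ddot x-\ddot y_2)\le-\delta$ on $[T/3,2T/3]$. By (1), this contradicts $x-y_2\to0$. ∎

**Remark 4.** These failures come from the missing depth and not from the idealizations in Definition 1. An agent that knows its full state can follow $\sigma_k$ with $\ell=\lambda=\ell_k$, to any accuracy, by Steps 4 and 5. The inclusion $b_k+B_{W+\delta}\subset\operatorname{co}\mathcal A_\psi(x)$ then takes the place of (14).

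## IV. Numerical Example

We evaluate the conditions for a quadrotor with a forward camera, $e_c=e_1$. Suppose that the bearings lie within $\psi-\chi$ of a unit vector $z$. Every optical axis within $\chi$ of $z$ is then admissible. By rolling about these axes, the thrust can take any direction $b$ with $|b\cdot z|\le\sin\chi$. Hence
$$\operatorname{co}\mathcal A_\psi(x)\supset g+\{y:\ |y|\le F,\ |y\cdot z|\le F\sin\chi\}. \tag{18}$$
Conversely, every admissible thrust direction satisfies $|b\cdot\beta_1|\le\sin\psi$.

Take the rectangular gate of [1], whose diagonal is $\sqrt{19}$ m, with $\psi=30^\circ$. Let $F=2|g|$ and $W=0.2|g|$. At distances of at least 10 m from the center of the gate, with $z$ pointing at that center, we may take $\chi=17.4^\circ$. Then $F\sin\chi>0.598|g|$.

If $z$ is within $17^\circ$ of the horizontal, (18) gives $c(x)\ge(0.598-0.293-0.2)|g|>0.1|g|$. The thrust can also point straight down, so $A(x)=3|g|$ and $\rho=8/7$. Theorem 2 applies to every compact set of such views, for gates of this shape and any size. The optimal worst-case slowdown is $\sqrt{8/7}\approx1.069$.

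Now place the vehicle vertically above a corner, still at least 10 m from the center. With $n$ pointing up, $m(x,n)\le F\sin\psi-|g|-W=-W<0$. The set in (18) still contains a ball of radius $0.598|g|>W$. Theorem 3(b) applies, so some tasks starting at this view require depth.

## V. Conclusions

On compact sets of views with a positive hovering margin, a quadrotor observing features in common translation loses no feasible initial state by not knowing distances, whatever the task. This holds up to an arbitrarily small tolerance, for small enough noise, and with the torque in (6). Under the nondegeneracy conditions of Theorem 3, the remaining worst-case cost is exactly the slowdown $\sqrt\rho$, and a negative hovering margin makes depth necessary for some tasks.

Theorem 2 is a reduction to the full-information problem, whose winning states and strategies must still be computed. Its controller switches attitude rapidly, and we have not optimized the constants $C$ and $\zeta$. The borderline case $c=0$, a single feature, rotating scenes, and quadrotors with a fixed torque limit in small scenes remain open.

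## Appendix

*Proof of Lemma 2.* As long as $|z|\le Z$, the equation $\eta'=z-\gamma\eta$ and the bound $|\eta(\tau_0)|\le Z/\gamma$ give $|\eta|\le Z/\gamma$ and $|\eta'|\le2Z$. Consequently
$$|z'-\eta''|=\gamma|\eta'|\le8\gamma D\mu\le\mu c/4,\qquad |z'|\le E.$$

Write $z_j=z(\tau_j)$. We have $|z_0|\le Z/2$. Assume that $|z|\le Z$ up to $\tau_j$ and that $|z_j|\le Z/2$. Since $Es\le Z/8$, we have $|z|<Z$ throughout the next step. If that step is complete, its increment $d_j=z_{j+1}-z_j$ satisfies $|d_j|\le Es$. By (2) and $\varphi\le1/4$,
$$n_j\cdot d_j\ge s\Big(\tfrac34\mu c\,(1-\varphi)-E\varphi\Big)\ge\frac{s\mu c}{4}.$$
Using $|z_j-\hat z_j|\le Es$, we obtain
$$|z_{j+1}|^2=|z_j|^2+2z_j\cdot d_j+|d_j|^2\le|z_j|^2-\tfrac12|\hat z_j|\,s\mu c+3E^2s^2.$$

If $|z_j|\ge Z/4$, then $|\hat z_j|\ge Z/8$, and the bound on $s$ gives $|z_{j+1}|\le|z_j|$. Otherwise $|z_{j+1}|\le Z/4+Z/8$. In both cases $|z_{j+1}|\le Z/2$. By induction, $|z|\le Z$ on the whole interval, and the stated bounds follow. ∎
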